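# Consensus rates of persistently excited networks at high gain: the best exponent over all graphs is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ single integrators on a fixed, connected, undirected graph whose edge weights vary in time and are all persistently exciting. No uniform dwell time or amplitude bound is prescribed. We ask which consensus rate can be guaranteed at high gain, and which graph guarantees the most. Once the gain times the excitation level is at least $n^3$, every graph admits periodic weights under which the rate per excitation window is $O((\ln n/n)^{2/3})$. Complete graphs can be slowed to $O(1/n)$, and cubic expanders to $O(\ln n/n)$. The exponent $2/3$ is sharp: a cubic expander whose edges are replaced by paths of length about $n^{1/3}$ guarantees a rate of order $n^{-2/3}$ whenever the gain times the excitation level is at least one. The same bounds govern how fast the threshold of an event trigger may decay while inter-event times stay bounded away from zero.

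## 1. Introduction

Fireflies that flash in step and fish that turn as one body suggest a rule of thumb: the more strongly and widely the members of a group are coupled, the sooner they agree. For constant interactions this is a theorem, since the consensus rate is the gain times the algebraic connectivity. When links come and go, a designer still chooses the gain and the graph of possible links, but not the times at which the links work. Two questions follow. How much speed can a large gain guarantee, and which graph guarantees the most?

Jadbabaie et al. (2003) proved consensus under joint connectivity, and Nedić et al. (2009) obtained a convergence time of order $n^2$ windows for discrete-time averaging. In continuous time, Hendrickx and Tsitsiklis (2013) proved convergence for cut-balanced weights, and Martin and Girard (2013) estimated the rate. These estimates do not distinguish one connected graph from another. Anderson et al. (2017) related exponential consensus to persistent excitation, and Chowdhury et al. (2016) gave an explicit rate in terms of a spanning tree. Arun Kumar et al. (2017) used that rate to carry the event triggers of Seyboth et al. (2013) over to time-varying graphs. Their proof requires the trigger threshold to decay more slowly than the guaranteed rate.

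That explicit rate tends to zero as the gain grows. Chowdhury and Sukumar (2014) had observed that raising the gain helps only up to a point. Chitour et al. (2020) proved that the worst rate does tend to zero when the coefficient matrix may be any positive semidefinite matrix. A fixed graph allows far fewer matrices, and I am not aware of earlier work determining what high gain can guarantee on one. The limit is a question about products of orthogonal projections. Such products also govern deterministic gossip (Liu et al., 2011) and high-gain consensus of unstable agents (Chen et al., 2026).

We determine the best high-gain guarantee over all graphs, up to a factor $(\ln n)^{2/3}$, when every edge is persistently exciting and the switching is otherwise free. Small diameter turns out to be a liability. Short paths let a switching signal carry every agent past the values of its neighbours almost without dissipation, as in a regenerative heat exchanger. Long unbranched paths prevent this, and the two effects balance at the rate $n^{-2/3}$.

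Nearly reversible heat exchange was used by Komisarski (2017) to construct divergent products of conditional expectations. Here it has to be carried out inside an arbitrary prescribed graph. Our lower bound uses the sorted partial sums of Hendrickx and Tsitsiklis (2013), together with an estimate for transport along paths. The latter is related in spirit to the bound of Häggström (2012) for pairwise averaging on a line.

Section 2 fixes notation. Section 3 defines the guaranteed rate, and Section 4 relates it to event triggering. Section 5 contains the main theorem and its proof. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notions of graph theory

Throughout, $\mathcal G=(V,E)$ is a simple, connected, undirected graph with $n$ nodes and incidence matrix $D$. Its algebraic connectivity $\lambda_2$ is the second smallest eigenvalue of $DD^\top$. A connected graph on $m\ge2$ nodes has $\lambda_2\ge 2-2\cos(\pi/m)\ge4/m^2$ (Fiedler, 1973).

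The *height* of a rooted tree is the largest number of nodes on a path from the root. We count a node among its own ancestors.

A *cubic $\eta$-expander*, $0<\eta\le1$, is a 3-regular graph in which every set $A$ of at most half the nodes has at least $\eta|A|$ outgoing edges. For some absolute $\eta_0>0$, cubic $\eta_0$-expanders exist on every sufficiently large even number of nodes (Bollobás, 1988).

An *$\ell$-subdivision* of a graph replaces each edge by a path with between $\ell$ and $2\ell$ edges. We call these paths, with their endpoints, *threads*. The original nodes are *junctions*.

### 2.2 Persistence of excitation

Fix $T>0$ and $0<\mu_1\le\mu_2\le\infty$, with $\mu_1$ finite.

**Definition 1.** A bounded, piecewise continuous matrix $W(t)=\operatorname{diag}(w_e(t))$ with $w_e\ge0$ is *admissible* if
$$\mu_1\le\int_t^{t+T}w_e(\tau)\,d\tau\le\mu_2\qquad\text{for all }e\in E,\ t\ge0 .$$

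For finite $\mu_2$, this says that $W^{1/2}$ is persistently exciting with constants $(\mu_1,\mu_2,T)$.

### 2.3 Other conventions

We write $\|x\|$ for the Euclidean norm and $\|x\|_\perp$ for the distance from $x$ to the multiples of $\mathbf 1$. For a matrix, $\|\cdot\|_\perp$ is its norm on $\mathbf 1^\perp$. For $Q\subseteq V$, the orthogonal projection $P_Q$ replaces the coordinates in $Q$ by their mean. The letter $C$ denotes absolute constants, which may change from line to line.

We differentiate maxima of Lipschitz functions using two standard facts. If $f\ge g$, and both are differentiable at a time where they are equal, then their derivatives agree there. Also, the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

## 3. Network Models

### 3.1 Single integrator

With gain $k>0$, the closed loop is
$$\dot x=-kL(t)x,\qquad L(t)=DW(t)D^\top. \tag{1}$$
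Let $\Phi(t,\tau)$ be its transition matrix. The sum of the states is conserved, and
$$\frac{d}{dt}\|x\|_\perp^2=\frac{d}{dt}\|x\|^2=-2k\sum_{ij\in E}w_{ij}(x_i-x_j)^2 .\tag{2}$$
The rate of $W$ and the *guaranteed rate* of the graph are
$$\alpha(W)=-\limsup_{t\to\infty}\frac1t\ln\|\Phi(t,0)\|_\perp,\qquad \alpha^*(\mathcal G,k)=\inf_{W\text{ admissible}}\alpha(W).$$

We recall the known estimate for comparison. It is not used in our proofs.

**Theorem 1** (Chowdhury et al., 2016, Theorem 5)**.** *Let $\mu_2<\infty$, and let $\Lambda$ be the diagonal matrix of eigenvalues of the edge Laplacian of a spanning tree. Then*
$$\alpha^*(\mathcal G,k)\ge-\frac1{2T}\ln\left(1-\frac{2k\mu_1\lambda_{\min}(\Lambda)}{(1+k\mu_2\sqrt{n-1}\,\|\Lambda\|)^2}\right).$$

### 3.2 Switching schedules

A *stage* assigns a nonnegative mass to each edge. It acts by the matrix $e^{-kL'}$, where $L'$ is the Laplacian weighted by these masses. A *schedule* is a finite list of stages in which every edge receives total mass $\mu_1/2$.

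**Lemma 1.** *Let $\Psi$ be the product of the stages of a schedule. Suppose that $\|\Psi x\|_\perp^2\ge(1-\varepsilon)\|x\|_\perp^2>0$ for some $x$, where $\varepsilon\le1/2$. Then there is an admissible, $T$-periodic, piecewise constant $W$ such that $\Phi(T,0)$ is symmetric positive definite and $\alpha(W)\le2\varepsilon/T$.*

*Proof.* Run the stages on consecutive subintervals of $[0,T/2]$, with constant weights whose integrals are the prescribed masses. Run them in reverse order on $[T/2,T]$, and extend periodically. Every edge has integral $\mu_1$ over every window, and $\Phi(T,0)=\Psi^\top\Psi$. Hence $e^{-\alpha(W)T}=\|\Psi\|_\perp^2\ge1-\varepsilon$. ∎

## 4. Event-Triggered Control

Agent $i$ holds a broadcast value $\hat x_i$, with error $e_i=\hat x_i-x_i$. It resets $\hat x_i$ to $x_i$ at time zero and whenever $|e_i|$ reaches $ce^{-\beta t}$, where $c,\beta>0$. This is the dynamic trigger studied by Arun Kumar et al. (2017). The closed loop is
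$$\dot x=-kL(t)(x+e),\qquad\|e(t)\|\le\sqrt n\,ce^{-\beta t}.\tag{3}$$
On a bounded time interval, $\dot x$ is bounded and the threshold is bounded below, so events cannot accumulate. We say that a solution has *separated events* if the inter-event times of every agent have a positive lower bound on $[0,\infty)$.

Part (a) below is essentially the argument of Arun Kumar et al. Part (b) is a converse.

**Lemma 2.** *Let $W$ be admissible.*

*(a) Suppose that $\|\Phi(t+T,t)\|_\perp\le e^{-\alpha T}$ for all $t$, and that $\beta<\alpha$. Then every solution of (3) satisfies $\|x(t)\|_\perp=O(e^{-\beta t})$ and has separated events.*

*(b) Suppose that $W$ is $T$-periodic, $\Phi(T,0)$ is symmetric positive definite, and $\beta>\alpha(W)$. Then both conclusions of (a) fail on a nonempty open set of initial states.*

*Proof.* (a) Variation of constants gives $\|x(t)\|_\perp=O(e^{-\beta t})$. Thus $|\dot x_i|\le Ae^{-\beta t}$ for some $A$. Every inter-event time $\gamma$ then satisfies $ce^{-\beta\gamma}\le A\gamma$, which bounds it from below.

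(b) Put $\alpha=\alpha(W)$. It is positive by (2) and connectivity, so variation of constants gives $\|x(t)\|_\perp\to0$. Let $p_0\perp\mathbf 1$ be an eigenvector of $\Phi(T,0)$ with eigenvalue $e^{-\alpha T}$, and set $p(t)=\Phi(t,0)^{-\top}p_0$. Then $p(t)\perp\mathbf 1$ and $p(t+T)=e^{\alpha T}p(t)$. Moreover
$$\frac d{dt}\langle p,x\rangle=-k\langle p,Le\rangle=O(e^{(\alpha-\beta)t}),$$
uniformly in the initial state. If $|\langle p_0,x(0)\rangle|$ is large enough, $|\langle p,x\rangle|$ stays bounded away from zero. Then $\|x(t)\|_\perp$ is at least a positive multiple of $e^{-\alpha t}$.

At an event time $t_j$, the value $\hat x_i$ jumps by $ce^{-\beta t_j}$. With separated events, $\hat x$ and $x$ would therefore converge with error $O(e^{-\beta t})$. The limit is a consensus state, which contradicts the lower bound. ∎

## 5. Consensus Analysis

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $\mu_1,\mu_2,T$.*

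1. *For every connected graph $\mathcal G$ on $n$ nodes and every gain with $k\mu_1\ge n^3$,*
$$\alpha^*(\mathcal G,k)\le\frac CT\Big(\frac{\ln n}{n}\Big)^{2/3}.$$
2. *There is a connected graph $\mathcal G_n$ on $n$ nodes, with degrees at most three, such that for every gain with $k\mu_1\ge1$,*
$$\alpha^*(\mathcal G_n,k)\ge\frac1{CT\,n^{2/3}}.$$

**Note.** The slow weights in part 1 are periodic, with the same integral $\mu_1$ on every edge and every window. Their peak value and switching frequency may grow with $n$. Part 2 holds even for $\mu_2=\infty$.

The theorem follows from three propositions. In the first two, the bound is attained by weights of the form given in Lemma 1.

**Proposition 1.** *Suppose that $\mathcal G$ contains, as a subgraph, a rooted tree with $s$ nodes and height $\rho$, where $s\ge C\rho$. If $k\mu_1\ge72\rho s^2\ln s$, then $\alpha^*(\mathcal G,k)\le C\rho/(sT)$.*

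**Proposition 2.** *If $\mathcal G$ has diameter $d\ge C\ln n$, then $\alpha^*(\mathcal G,k)\le C(\ln n)^2/(d^2T)$ for every $k$.*

**Proposition 3.** *Let $\mathcal G$ be an $\ell$-subdivision of a cubic $\eta$-expander, and let $n$ be the number of nodes of $\mathcal G$. Suppose that $k\int_0^Tw_e\ge1$ for every edge. Then*
$$\|\Phi(T,0)\|_\perp^2\le1-\frac{a^2}{10},\qquad a=\frac{\eta}{2000}\min\Big\{\frac1\ell,\sqrt{\frac\ell n}\Big\}.$$

*Proof of Theorem 2.* Let $d$ be the diameter and put $d_0=(n\ln^2n)^{1/3}$. If $d\le d_0$, apply Proposition 1 to a breadth-first spanning tree. Its height is at most $d_0+1$, so the hypotheses hold for large $n$. If $d>d_0$, apply Proposition 2. Both cases give part 1.

For part 2, take a cubic $\eta_0$-expander whose number of nodes is an even integer nearest to $n^{2/3}$. Distribute the remaining nodes over its edges as evenly as possible. The result is an $\ell$-subdivision with $\ell\sim\frac23n^{1/3}$. Proposition 3 applies to every window and gives $\alpha^*\ge a^2/(20T)$, which is of order $n^{-2/3}/T$. ∎

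### 5.1 Slow switching on a shallow tree

We prove Proposition 1. A small connected set sweeps through the tree and is averaged at each step. It can carry a batch of passengers, and each passenger meets all the nodes that enter later. A sweep followed by its reverse turns out to be the same matrix whichever passengers are carried.

Label the tree nodes $1,\dots,s$ in depth-first preorder, and put $m=3\rho$. Steps 1–4 involve only these nodes.

**Step 1: the sweeps.** Split the labels into $K=\lceil s/\rho\rceil\le2s/\rho$ batches of at most $\rho$ consecutive labels. Fix a batch, and let $H$ be the set of ancestors of its members. Each such ancestor lies in the batch or is an ancestor of its first member, so $|H|\le2\rho$. Put
$$A_j=\{\text{ancestors of }j\}\cup\big(H\cap\{1,\dots,j\}\big).$$
This set is closed under taking ancestors, and $|A_j|\le m$. Also $A_j\subseteq A_{j-1}\cup\{j\}$, because the parent of $j$ is an ancestor of $j-1$.

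We construct ancestor-closed sets $Q_m,\dots,Q_s$ of size $m$ with $A_j\subseteq Q_j\subseteq\{1,\dots,j\}$. Start with $Q_m=\{1,\dots,m\}$. To obtain $Q_j$, take $Q_{j-1}\cup\{j\}$ and remove its largest label $r_j$ outside $A_j$. Any child of $r_j$ has a larger label and lies outside $A_j$, so it is not in the set. Hence $Q_j$ is ancestor-closed, and in particular connected.

The sweep of the batch is $S=P_{Q_s}\cdots P_{Q_m}$, and its *round trip* is $S^\top S$. We record two facts.

- The whole batch lies in $Q_s$.
- If $i<j$ and $i$ is in the batch, then $i,j\in Q_{\max(j,m)}$. So every edge of $\mathcal G$ between tree nodes lies inside some set of some sweep.

**Step 2: all round trips coincide.** For $x\in\mathbb R^s$, define
$$y_m=\frac{x_1+\dots+x_m}{m},\qquad y_j=\frac{(m-1)y_{j-1}+x_j}{m}\quad(m<j\le s).$$
Then $Sx$ equals $y_{j-1}$ at $r_j$, and equals $y_s$ on $Q_s$. These numbers do not depend on the batch. Hence $S=\Pi S_0$, where $\Pi$ is a permutation matrix and $S_0$ is the product formed with the intervals $\{j-m+1,\dots,j\}$. Every round trip therefore equals $R=S_0^\top S_0$. Since node $s$ belongs only to $Q_s$, we also have $(Rx)_s=y_s$.

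**Step 3: a slow vector.** Take $x_j=(s+1)/2-j$, so that $x\perp\mathbf 1$ and $\|x\|^2=s(s^2-1)/12$. By induction, $0\le y_j-x_j\le m-1$. The step that admits node $j>m$ thus lowers the squared norm by
$$\frac{m-1}m(y_{j-1}-x_j)^2\le m^2 .$$
The first step lowers it by at most $m^3$. The total loss is at most $sm^2$, so the largest eigenvalue $\lambda$ of $R$ on $\mathbf 1^\perp$ satisfies
$$1-\lambda\le\frac{12m^2}{s^2-1},\qquad \zeta:=1-\lambda^K\le K(1-\lambda)\le\frac{C\rho}s. \tag{4}$$
Since $s/\rho$ is large, $\lambda\ge1/2$.

Averaging over an interval preserves monotonicity. So $R$ preserves the cone of nonincreasing vectors in $\mathbf 1^\perp$. This cone spans $\mathbf 1^\perp$, and power iteration gives a unit vector $v$ in it with $Rv=\lambda v$. In particular $v_s=\min_jv_j<0$. The vector $Sv$ has squared norm $\lambda$ and has $m$ entries equal to $\lambda v_s$. Therefore
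$$v_s^2\le2/m. \tag{5}$$

Start from $v$ and run the $K$ round trips in turn. The final state is $\lambda^Kv$. In the middle of the $q$-th round trip, the $q$-th batch has the value $\lambda^qv_s\le\lambda^Kv_s$.

**Step 4: finite gain.** The round trips contain $N\le4s^2/\rho$ projections. Replace each $P_Q$ by a stage that activates all edges of $\mathcal G$ inside $Q$. Divide the mass $\mu_1/2$ of each edge equally among the stages in which it occurs. By Fiedler's bound, each stage differs in norm from its projection by at most
$$\exp\Big(-\frac{k\mu_1}{2N}\cdot\frac4{m^2}\Big)\le\exp\Big(-\frac{k\mu_1}{18\rho s^2}\Big)\le s^{-4}.$$
All factors are contractions. So at the end of each stage, the trajectory from $v$ is within $Ns^{-4}\le1/s$ of the ideal one. Consequently every tree node is at some time at or below
$$\vartheta=\lambda^Kv_s+1/s .$$
The squared norm falls by at most $2(\zeta+1/s)$ during these stages.

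**Step 5: the other edges.** Give every node outside the tree the initial value $\vartheta$. The full initial vector has $\|x\|_\perp\ge\|v\|=1$.

Suppose that a tree node takes the value $\vartheta$ at some instant. Split the current stage at that instant, and insert a stage that gives mass $\mu_1/2$ to the edges from this node to the outside. All the nodes involved have the same value, so the trajectory is unchanged.

Every other tree node stays below $\vartheta$, by continuity. It also stays at or above $v_s$, since the minimum of the states cannot decrease. Append one stage that gives mass $\mu_1/2$ to all edges not yet used. This stage involves only these remaining tree nodes and the outside nodes. It lowers $\|x-\vartheta\mathbf 1\|^2$, and hence $\|x\|_\perp^2$, by at most
$$s(\vartheta-v_s)^2=s\Big(\zeta|v_s|+\frac1s\Big)^2\le\frac{4s\zeta^2}m+\frac2s\le\frac{C\rho}s ,$$
where we used (4) and (5).

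We now have a schedule with relative loss at most $C\rho/s$. Lemma 1 completes the proof. ∎

### 5.2 Graphs of large diameter

We prove Proposition 2 by a ball-growing argument of the kind used by Alon and Milman (1985).

Put $r=\lfloor(d-1)/2\rfloor$. The balls of radius $r$ about the two ends of a diameter are disjoint, so one of them has at most $n/2$ nodes. Let $V_i$ and $\mathcal B_i$ be the sphere and ball of radius $i$ about its centre.

Set $J=\lceil\log_2n\rceil$ and $q=\lfloor r/J\rfloor$. For some $0\le j<J$ we have $|\mathcal B_{(j+1)q}|\le2|\mathcal B_{jq}|$. Let $y$ equal $1$ on $\mathcal B_{jq}$, decrease linearly with the distance to $0$ on $V_{(j+1)q}$, and vanish beyond. Its support has at most $n/2$ nodes, so
$$\|y\|_\perp^2\ge\|y\|^2/2\ge|\mathcal B_{jq}|/2 .$$

Use two stages, with matrices $E_1$ and $E_2$. The first activates the edges inside the blocks $V_{2i}\cup V_{2i+1}$. The second activates the remaining edges, which lie inside the blocks $V_{2i+1}\cup V_{2i+2}$.

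For either family of blocks, replace $y$ on each block by its value on the outer sphere. The resulting vector is fixed by the corresponding stage. Its squared distance from $y$ is at most $|\mathcal B_{(j+1)q}|/q^2\le4\|y\|_\perp^2/q^2$.

Now subtract the mean from $y$. Since $0\preceq I-E_i\preceq I$, both $\langle y,(I-E_i)y\rangle$ and $\|(I-E_i)y\|^2$ are at most $4\|y\|^2/q^2$. Expanding the product gives
$$\langle y,E_2E_1y\rangle\ge(1-12/q^2)\|y\|^2 .$$
Lemma 1 applies with $\varepsilon=24/q^2$. ∎

### 5.3 Guaranteed contraction on subdivided expanders

We prove Proposition 3. Absorb $k$ into the weights, and let $x(t)$ solve (1) on $[0,T]$. The plan is to bound the dissipation at each level $\theta$. Many threads straddle the level, and each must either dissipate there or move a node close to it. The second option needs a large flow along a neighbouring thread, and the total flow near the level is limited.

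An edge *crosses* $\theta$ if the value at one end is greater than $\theta$ and the value at the other is not. For $U_t(\theta)=\sum_i(x_i(t)-\theta)_+$ we have, almost everywhere in $t$,
$$-\frac d{dt}U_t(\theta)=\sum_{ij\text{ crosses }\theta}w_{ij}|x_i-x_j| .$$
Put $\delta(\theta)=U_0(\theta)-U_T(\theta)\ge0$. By (2),
$$2\int_{\mathbb R}\delta(\theta)\,d\theta=\|x(0)\|_\perp^2-\|x(T)\|_\perp^2. \tag{6}$$

Fix $\theta$ and $h>0$, and define
$$\kappa(\theta)=\min\big(\#\{i:x_i(0)>\theta\},\ \#\{i:x_i(0)\le\theta\}\big),$$
$$\nu=\nu(\theta,h)=\#\{i:|x_i(0)-\theta|<2h\},\qquad\xi=\nu+\delta(\theta)/h .$$
Steps 1–4 prove that
$$\xi\ge2a\,\kappa(\theta). \tag{7}$$

**Step 1: localization.** Let $z_i=(h-|x_i-\theta|)_+$. This tent function is 1-Lipschitz, and it is convex on each side of $\theta$. Treating crossing and non-crossing edges separately gives
$$\dot z_i\le\sum_jw_{ij}(z_j-z_i)+b_i,\qquad b_i=2\sum_{j:\ ij\text{ crosses }\theta}w_{ij}|x_i-x_j|, \tag{8}$$
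almost everywhere. Note that $\sum_i\int_0^Tb_i=4\delta(\theta)$.

Since $U_t$ is nonincreasing in $t$,
$$\sum_i(2h-|x_i(t)-\theta|)_+=U_t(\theta-2h)-2U_t(\theta)+U_t(\theta+2h)\le2h\nu+2\delta(\theta).$$
Each node with $z_i>0$ contributes more than $h$ to the left side. So the largest number $N$ of simultaneously positive $z_i$ is at most $2\xi$.

**Step 2: the total flow is small.** Let
$$F=\sum_{ij\in E}\int_0^Tw_{ij}|z_i-z_j|\,dt .$$
Let $\Sigma_p$ be the sum of the $p$ largest $z_i$. At a given time, fix an ordering of the nodes by decreasing $z_i$. By (8), $\dot\Sigma_p$ is at most $\sum_ib_i$ minus the sum of $w_{ij}|z_i-z_j|$ over the edges leaving the first $p$ nodes. Every edge with $z_i\ne z_j$ leaves such a set for some $p\le N$. Summing over $p\le N$ and integrating,
$$F\le N\Big(\sum_iz_i(0)+4\delta(\theta)\Big)\le8h\xi^2. \tag{9}$$

**Step 3: moving a thread needs a large flow.** Fix a thread $P$. Four other threads meet it. The first $\ell$ edges of each, counted from $P$, form a *leg*. Let $\mathcal R_P$ consist of the nodes of $P$ and the $\ell-1$ inner nodes of each leg.

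Let $F_P$ be the contribution of the legs to $F$, and put $b_P=\sum_{i\in\mathcal R_P}\int_0^Tb_i$. Define the running maximum
$$M(t)=\max_{\tau\le t}\,\max_{i\in P}z_i(\tau).$$
We claim that if $z(0)=0$ on $\mathcal R_P$, then
$$M(T)\le b_P+4F_P/\ell^2. \tag{10}$$

At almost every time with $\dot M>0$, we have $M=z_i$ and $\dot M=\dot z_i$ for some $i\in P$. In (8), only neighbours with $z_j>M$ contribute positively to the sum, and they lie outside $P$. This already proves (10) for $\ell=1$. For any $\ell$, it shows that $\dot M\le\sum_{i\in P}b_i$ unless the first node of some leg exceeds $M$.

Let $\ell\ge2$, and number the nodes of one leg $0,1,\dots,\ell$, with $0\in P$. For $1\le r<\ell$, put
$$Y_r=\sum_{i=1}^r\Big(\max_{1\le l\le i}z_l-M\Big)_+ .$$
Assign each positive term to the largest index $l$ attaining its maximum. Let $c_l$ be the number of terms assigned to $l$, and put $c_0=0$. Almost everywhere,
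$$\dot Y_r=\sum_lc_l\dot z_l-\dot M\sum_lc_l .$$
For $1\le l\le r$, we have $c_l\ge1$ exactly when $z_l>M$ and $z_l\ge z_1,\dots,z_{l-1}$. Also, $c_l\ge2$ forces $l<r$ and $z_{l+1}<z_l$.

Insert (8), recalling that the nodes $1,\dots,r$ have degree two. For $0\le l<r$, the edge $(l,l+1)$ contributes
$$w_{l,l+1}(c_l-c_{l+1})(z_{l+1}-z_l).$$
This is nonpositive, for the following reasons.

- If $z_{l+1}>z_l$, then $c_l\le1$, and $c_l=1$ implies $c_{l+1}\ge1$.
- If $z_{l+1}<z_l$, then $c_{l+1}=0$. For $l=0$ this uses $z_0\le M$.

Furthermore $c_r\le1$, and $\sum_lc_l=r$ whenever $z_1>M$. Since $\dot M\ge0$, we obtain
$$\dot Y_r\le w_{r,r+1}|z_{r+1}-z_r|+r\sum_{l=1}^{\ell-1}b_l-r\dot M\,\mathbb 1_{\{z_1>M\}} .$$
Integrate, using $Y_r(0)=0\le Y_r(T)$, and sum over $r$. Since $\sum_{r<\ell}r\ge\ell^2/4$,
$$\int_0^T\dot M\,\mathbb 1_{\{z_1>M\}}\le\sum_{l=1}^{\ell-1}\int_0^Tb_l+\frac4{\ell^2}\sum_{r=1}^{\ell-1}\int_0^Tw_{r,r+1}|z_{r+1}-z_r| .$$
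Adding the four legs and the times at which no first node exceeds $M$ proves (10).

**Step 4: counting threads.** Call a thread *mixed* if one of its edges crosses $\theta$ at time zero, and let $B$ be the number of mixed threads.

Of the sets $\{i:x_i(0)>\theta\}$ and $\{i:x_i(0)\le\theta\}$, take one that contains at most half of the junctions. By expansion, it contains at most $B/\eta$ junctions. Each of its nodes lies on a mixed thread or on a thread ending at one of these junctions. A thread has at most $3\ell$ nodes, so
$$\kappa(\theta)\le3\ell\,(B+3B/\eta)\le12\ell B/\eta. \tag{11}$$

Each node belongs to at most five sets $\mathcal R_P$. So at least $B-5\nu$ mixed threads satisfy $|x_i(0)-\theta|\ge2h$ throughout $\mathcal R_P$. For each of these,
$$h/2\le b_P+4F_P/\ell^2. \tag{12}$$
If $M(T)\ge h/2$, this follows from (10). Otherwise the initially crossing edge crosses $\theta$ at all times, with a gap greater than $h$. Its weight has integral at least one, so $b_P\ge h$.

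Each edge lies in the legs of at most four threads. Summing (12) and using (9),
$$(B-5\nu)\frac h2\le20\,\delta(\theta)+\frac{128h\xi^2}{\ell^2},\qquad\text{so}\qquad B\le40\xi+\frac{256\,\xi^2}{\ell^2}.$$
Thus $\xi\ge B/80$ or $\xi^2\ge\ell^2B/512$. By (11) and $\kappa\le n$, either
$$\xi\ge\frac{\eta\kappa}{960\,\ell}\qquad\text{or}\qquad\xi^2\ge\frac{\eta\ell\kappa}{6144}\ge\frac{\eta^2\kappa^2}{6144}\cdot\frac\ell n .$$
Both alternatives imply (7).

**Step 5: integration over levels.** Subtract a constant so that $0$ is a median of $x(0)$. Then $2\int|\theta|\kappa(\theta)\,d\theta=\|x(0)\|^2$. Take $h=\gamma|\theta|$ with $\gamma=a/10$. Integrating separately for each node gives
$$\int|\theta|\,\nu(\theta,\gamma|\theta|)\,d\theta=\frac{4\gamma}{(1-4\gamma^2)^2}\|x(0)\|^2\le\frac a2\|x(0)\|^2 .$$
Multiply (7) by $|\theta|$ and integrate over $\theta\ne0$:
$$a\|x(0)\|^2\le\frac a2\|x(0)\|^2+\frac{10}a\int\delta(\theta)\,d\theta .$$
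By (6), the loss in $\|x\|_\perp^2$ is at least $\frac{a^2}{10}\|x(0)\|^2\ge\frac{a^2}{10}\|x(0)\|_\perp^2$. ∎

### 5.4 Consequences for event triggering and gossip

**Corollary 1.** *Let $n\ge n_0$, and let $C$ and $\mathcal G_n$ be as in the proof of Theorem 2.*

1. *Suppose that $k\mu_1\ge n^3$ and $\beta>\frac CT(\ln n/n)^{2/3}$. On every connected graph with $n$ nodes, there are an admissible $W$ and a nonempty open set of initial states for which (3) neither converges at rate $\beta$ nor has separated events.*
2. *Suppose that $k\mu_1\ge1$ and $\beta<1/(CTn^{2/3})$. On $\mathcal G_n$, for every admissible $W$, every solution of (3) reaches average consensus at rate at least $\beta$ and has separated events.*

*Proof.* Apply Lemma 2(b) to the weights constructed in Propositions 1 and 2. Apply Lemma 2(a) with the contraction in Proposition 3. ∎

A *gossip round* is a finite sequence of pairwise averagings along edges in which every edge occurs at least once. Let $\sigma(\mathcal G)$ be the supremum of $\|\cdot\|_\perp$ over the matrices of all rounds.

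**Corollary 2.** *For $n\ge n_0$, the maximum of $1-\sigma(\mathcal G)$ over connected graphs on $n$ nodes lies between $n^{-2/3}/C$ and $C(\ln n/n)^{2/3}$.*

*Proof.* Cyclic pairwise averaging over the edges inside a connected set $Q$ converges to $P_Q$. So the matrix $R^K$ of Section 5.1, built on a spanning tree, is a limit of rounds. The same holds for $E_2E_1$ in Section 5.2 when each stage is replaced by averaging over its components, and the estimate there is unchanged. Splitting at the diameter $d_0$ gives the upper bound.

A pairwise averaging is the limit of single-edge stages of large mass. Hence Proposition 3 applies to every round on $\mathcal G_n$, which gives the lower bound. ∎

## 6. Examples

The examples follow from the results above and involve no numerical experiments. For large $n$ and $k\mu_1\ge n^3$, Propositions 1 and 3 and Theorem 2 give the following orders.

| Underlying graph | Diameter | $T\alpha^*(\mathcal G,k)$ |
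|---|---|---|
| Complete graph | $1$ | $O(1/n)$ |
| Hypercube | $\log_2n$ | $O(\ln n/n)$ |
| Cubic expander, $\eta$ fixed | $O(\ln n)$ | $\Omega(1/n)$ and $O(\ln n/n)$ |
| $\mathcal G_n$ | $O(n^{1/3}\ln n)$ | $\Omega(n^{-2/3})$ and $O((\ln n/n)^{2/3})$ |

Adding all the missing edges to $\mathcal G_n$ therefore lowers the guarantee by a factor of order at least $n^{1/3}$, although every new edge is persistently exciting.

The deterioration begins at gains that do not depend on $n$. Let $\mathcal G$ be a cubic $\eta$-expander, fix $\mu_2/\mu_1<\infty$, and write $g=k\mu_1$.

At moderate gain the usual energy argument applies. Put $\mathcal E_{ij}=\int_0^Tkw_{ij}(x_i-x_j)^2$. The total absolute flow through the edge $ij$ is at most $(k\mu_2\mathcal E_{ij})^{1/2}$, and at some time its squared gap is at most $\mathcal E_{ij}/g$. Each gap changes by at most a sum of six such flows. Hence
$$\lambda_2\|x(0)\|_\perp^2\le\Big(\frac2g+72k\mu_2\Big)\sum_{ij\in E}\mathcal E_{ij},\qquad\text{so}\qquad T\alpha^*\ge\frac{g\lambda_2}{2(1+36g^2\mu_2/\mu_1)} .$$
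Cheeger's inequality gives $\lambda_2\ge\eta^2/6$. At $g=1$ the guaranteed rate is therefore bounded below independently of $n$.

On the other hand, balls grow by a factor of at least $1+\eta/3$ until they contain half the graph. So the first $s\le n/2$ nodes of a breadth-first search form a tree of height $O_\eta(\ln s)$. Apply Proposition 1 with $s$ a small multiple of $\sqrt g/\ln g$. For a constant $C_\eta$ depending only on $\eta$,
$$T\alpha^*(\mathcal G,k)\le C_\eta\frac{\ln^2g}{\sqrt g}\qquad\text{for }C_\eta\le g\le n^2 .$$
On every large cubic expander, then, the guaranteed rate does fall with the gain, as the form of Theorem 1 suggests. Unlike that estimate, it does not tend to zero.

## 7. Conclusions

When every edge of a fixed graph is persistently exciting and the switching is otherwise free, the best consensus rate that can be guaranteed at high gain is $n^{-2/3+o(1)}$ per window. Subdivided expanders attain this exponent, while complete graphs and cubic expanders do not. The same exponent limits the decay of the dynamic trigger and the progress of gossip per round. Two questions remain open: whether the factor $(\ln n)^{2/3}$ between the bounds is needed, and how the answer changes when a dwell time or an amplitude bound is fixed independently of $n$.
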